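\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\title{Some sharp limits for a bound on the size of codes\\ over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellini, Guerrini and Sala improved the Litsyn--Laihonen bound by estimating how many words a $q$-ary code of length $n$ and distance $d$ must lose if all its weights are at least $d+\eps$. We determine this loss exactly for $1\le\eps\le n-d$ and $q$ large with respect to $n$: it is the volume of a ball of radius $\eps$ in $\FF_q^{n-d+1}$. The extremal codes are built with a decomposition theorem of Keevash. It follows that, when $q$ is large with respect to the length of the shortened code, no sharper estimate of the loss can take their bound past the sphere packing bound of a punctured code.

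Their bound also assumes that some optimal code contains a systematic code of full dimension. For every $q\ge5$ we construct optimal codes whose systematic subcodes all miss a fixed fraction of the dimension. The fraction tends to $1/2$ as $q$ grows, which is best possible in the Plotkin range.
\end{abstract}

\section{Introduction}

An upper bound on the size of codes can be improved only as far as existing codes allow. We look at two families that set such limits for one particular bound. By {\bf heavy codes} we mean codes of length $n$ and distance $d$ over $\FF_q$ whose words all have weight at least $d+\eps$, for a given $\eps\ge1$. By {\bf optimal codes} we mean codes with the largest possible number $A_q(n,d)$ of words. Linearity is never assumed.

Bellini, Guerrini and Sala \cite{BGS} showed that a heavy code falls short of $A_q(n,d)$ by at least a ratio of two ball volumes. We call the least possible shortfall the {\bf loss}. They inserted their estimate into a bound of Laihonen and Litsyn \cite{LL}, obtaining Bound $\A$ and, for systematic codes, Bound $\B$. In their experiments the latter performs best when $q$ is large. Any better estimate of the loss would improve both bounds, so it is natural to ask for its true value.

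Binary codes with a lower bound on the weights were studied in \cite{CST,BCCST}. The standard way to get one is to translate a good code and delete its light words. For fixed $n$ and large $q$, this construction and the estimate of \cite{BGS} are apart by a factor of order $q^{d-1}$. For codes with a single weight, exact results over large alphabets are due to Etzion \cite{Etz}. When $\eps=n-d$ a heavy code is just a code over $q-1$ symbols, and the answer for large $q$ follows from the existence of orthogonal arrays of index one \cite{Kee}. We know of no earlier determination of the loss for general $\eps$.

In Section \ref{secHeavy} we find the loss exactly for all $1\le\eps\le n-d$, provided that $q$ is large with respect to $n$. For $d\ge2$ neither of the earlier estimates is sharp. We also find the loss asymptotically for binary codes with the parameters of a Hamming code and fixed odd $\eps$, where the behaviour is different. In Section \ref{secLimit} we deduce the best form of Bounds $\A$ and $\B$ that an estimate of the loss can give, for $q$ large with respect to the length of the shortened code. It is implied by puncturing and sphere packing.

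Section \ref{secSys} concerns the other ingredient of Bound $\A$: the hypothesis that some optimal code $C$ contains a systematic code of dimension $k=\lfloor\log_q|C|\rfloor$. It is remarked in \cite{BGS} that the known families of optimal codes have this property. Nonsystematic perfect codes \cite{AS,PL,Mal} are exceptions, for which those papers prove that at least one dimension is missed. For every $q\ge5$ we give optimal codes that miss a fixed fraction of the dimension. For $k\ge2$ and $q\ge2^{2k+3}$ we give optimal codes that keep exactly $\lfloor k/2\rfloor$ dimensions, and no code in the Plotkin range keeps fewer.

Background on the classical bounds and on MDS codes can be found in \cite{HP}.

\section{Preliminaries}

Throughout, $q$ is a prime power and $\FF=\FF_q$. An $(n,d)$ {\bf code} is a subset of $\FF^n$ whose distinct words are at Hamming distance at least $d$. As in \cite{BGS}, $B(l,m)$ is the set of vectors of $\FF^m$ of weight at most $l$, so that
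\[
|B(l,m)|=\sum_{j=0}^{l}\binom mj(q-1)^j .
\]

\begin{definition}
Let $1\le\eps\le n-d$. We denote by $H_q(n,d,\eps)$ the largest size of an $(n,d)$ code whose words all have weight at least $d+\eps$. The {\bf loss} is
\[
\Lambda_q(n,d,\eps)=A_q(n,d)-H_q(n,d,\eps).
\]
\end{definition}

\begin{definition}
We denote by $\sigma(C)$ the largest $j$ such that the projection of $C$ on some $j$ coordinates is the whole of $\FF^j$.
\end{definition}

Thus $\sigma(C)$ is the largest dimension of a systematic subcode, up to the order of the coordinates. In the language of \cite{BGS}, $C$ is {\bf systematic-embedding} if $\sigma(C)=\lfloor\log_q|C|\rfloor$.

We need one result from design theory, which we express in terms of words. Fix $m$ positions and an alphabet of $N$ symbols. A {\bf vertex} is a pair (position, symbol). An $s$-{\bf pattern} is a set of $s$ vertices with distinct positions, so a word is an $m$-pattern. A {\bf complex} is a family of patterns that contains all $1$-patterns and is closed under taking subsets.

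\begin{definition}
Let $\Phi$ be a complex and let $G\subseteq\Phi$ be a set of $s$-patterns. A word is {\bf admissible} if it lies in $\Phi$ and all its $s$-subsets lie in $G$.
\begin{itemize}
\item $G$ is {\bf balanced} if the following holds for every pattern $e$ with at most $s$ vertices. The number of members of $G$ that contain $e$ and have position set $I$ is the same for all $s$-sets $I$ that include the positions of $e$.
\item $(\Phi,G)$ is $(c,\omega)$-{\bf regular} if the admissible words can be given weights in the interval $[\omega N^{s-m},\omega^{-1}N^{s-m}]$ so that, for each $e\in G$, those containing $e$ have total weight in $[1-c,1+c]$.
\item $(\Phi,G)$ is $(\omega,h)$-{\bf extendable} if the following holds. Let $J$ be a complex on the same positions over $h$ symbols, and let $U$ consist of all but $v$ of its vertices. Let $\phi$ be a position-preserving injection of $U$ into the vertices of $\Phi$ that maps every member of $J$ contained in $U$ into $\Phi$. Then $\phi$ has at least $\omega(mN)^v$ position-preserving injective extensions that map $J$ into $\Phi$ and map every $s$-pattern of $J$ not contained in $U$ into $G$.
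\end{itemize}
\end{definition}

\begin{theorem}[Keevash]\label{thmK}
Given $m>s\ge2$, there is $h\ge1$ such that for every sufficiently small $\omega>0$ there are $c>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, that $G$ is balanced, and that $(\Phi,G)$ is $(c,\omega)$-regular and $(\omega,h)$-extendable. Then there is a set $D$ of admissible words such that each member of $G$ lies in exactly one word of $D$.
\end{theorem}

This is the partite decomposition theorem \cite[Theorem 7.8]{Kee}, applied to the complete $s$-graph on $m$ vertices with each vertex in a part of its own. For that partition the divisibility condition of \cite{Kee} is the balance condition. We use only the following consequence.

\begin{lemma}\label{lemK}
Let $m>s\ge2$ and $K$ be fixed and let $N$ be large enough. Let $G$ be a balanced set of $s$-patterns and $F$ a set of $(s+1)$-patterns such that:
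\begin{enumerate}
\item[(i)] every $(s-1)$-pattern lies in at most $K$ of the $s$-patterns outside $G$;
\item[(ii)] every $s$-pattern lies in at most $K$ members of $F$.
\end{enumerate}
Then there is a set $D$ of words such that each member of $G$ lies in exactly one word of $D$, and no word of $D$ contains a member of $F$ or an $s$-pattern outside $G$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the complex of patterns that contain no member of $F$. Take $h$, $\omega$ and $c$ from Theorem \ref{thmK}, with $\omega\le(2m)^{-mh}$.

Let $W$ be a set of at most $mh$ vertices. Call a vertex outside $W$ \emph{free} if, together with vertices of $W$, it forms no member of $F$ and no $s$-pattern outside $G$. By (i) and (ii), at each position all but at most $L=mh+2^{mh+1}K$ vertices are free.

Adding free vertices one at a time gives at least $(N-L)^v$ extensions in the definition of extendability. This is at least $\omega(mN)^v$ when $N\ge2L$. In the same way, each member of $G$ lies in at least $(N-L)^{m-s}$ admissible words, and it lies in at most $N^{m-s}$. So the constant weight $N^{s-m}$ shows $(c,\omega)$-regularity for large $N$, and Theorem \ref{thmK} applies.
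\end{proof}

\section{An exact result for heavy codes}\label{secHeavy}

In our notation, the earlier estimates of the loss are
\begin{equation}\label{eqOld}
\frac{|B(\eps,n)|}{|B(d-1,n)|}\ \le\ \Lambda_q(n,d,\eps)\ \le\ \frac{A_q(n,d)\,|B(d+\eps-1,n)|}{q^n}.
\end{equation}
The left inequality is Theorem 3.1 of \cite{BGS}. The right one comes from deleting the light words of a random translate of an optimal code. Our main result closes the gap for large $q$.

\begin{theorem}\label{thmMain}
Let $d\ge1$, $1\le\eps\le n-d$ and $\kappa=n-d+1$. For every $q$,
\begin{equation}\label{eqMain}
H_q(n,d,\eps)\le q^\kappa-|B(\eps,\kappa)|.
\end{equation}
There is $q_0(n)$ such that for $q\ge q_0(n)$ equality holds in \eqref{eqMain} and
\[
\Lambda_q(n,d,\eps)=|B(\eps,n-d+1)|.
\]
\end{theorem}

\begin{proof}
Delete $d-1$ coordinates from a heavy code. The words remain distinct and keep weight at least $\eps+1$, which gives \eqref{eqMain}. For $q\ge n$, the Singleton bound and Reed--Solomon codes give $A_q(n,d)=q^\kappa$. So it remains to attain \eqref{eqMain} for large $q$. If $d=1$ we take all vectors of weight greater than $\eps$. Let $d\ge2$.

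Put $z=\kappa-\eps-1\ge0$. A vector of $\FF^n$ has weight at least $d+\eps$ exactly when it has at most $z$ zeros. Call a $\kappa$-pattern over $\FF$ \emph{heavy} if it has at most $z$ zeros. On any $\kappa$ positions there are $q^\kappa-|B(\eps,\kappa)|$ heavy patterns. We construct a set of words, each with at most $z$ zeros, that contains every heavy pattern exactly once.

List the sets $Z\subseteq\{1,\dots,n\}$ with $|Z|\le z$ in order of non-increasing size. For each $Z$ in turn we choose a set $C_Z$ of words whose zeros are exactly at $Z$, maintaining two properties:
\begin{enumerate}
\item[(P1)] two distinct chosen words agree in at most $\kappa-1$ positions;
\item[(P2)] every $\kappa$-pattern whose set of zero positions has been treated lies in a chosen word.
\end{enumerate}
Both hold at the start. At the end they give an $(n,d)$ code of the required size.

Let $Z$ be the next set, and put
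\[
s=\kappa-|Z|\ge\eps+1\ge2,\qquad m=n-|Z|=s+d-1>s.
\]
We apply Lemma \ref{lemK} on the $m$ positions outside $Z$, with alphabet $\FF\setminus\{0\}$. For a pattern $e$ of this kind, let $\hat e$ be $e$ together with zeros at $Z$. Define
\begin{align*}
G&=\{\,e : |e|=s,\ \hat e\text{ lies in no chosen word}\,\},\\
F&=\{\,e : |e|=s+1,\ e\text{ lies in some chosen word}\,\}.
\end{align*}

We first check (i) and (ii), with $K=n2^n$. By (P1), a word of $C_Y$ is determined by any $\kappa-|Y|$ of its non-zero entries. Every treated set $Y$ has $\kappa-|Y|\le s$. So an $s$-pattern lies in at most one word of each $C_Y$, which gives (ii). If an $s$-pattern $e$ is outside $G$, then $\hat e$ lies in a word of some $C_Y$ with $Y\supsetneq Z$. For these $Y$ we have $\kappa-|Y|\le s-1$. So an $(s-1)$-pattern lies in at most one word of each such $C_Y$, which gives (i).

We now check that $G$ is balanced. Let $e$ have $a\le s$ vertices, and let $I$ be an $s$-set of positions outside $Z$ that includes those of $e$. The number of heavy patterns on $Z\cup I$ that contain $\hat e$ is
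\begin{equation}\label{eqCount}
\sum_{j=0}^{z-|Z|}\binom{s-a}{j}(q-1)^{s-a-j}.
\end{equation}
Each chosen word containing $\hat e$ restricts to one of these patterns, and by (P1) distinct words give distinct patterns. Consider the patterns that are not obtained in this way. None has a zero in $I$, since otherwise its zero set would have been treated and (P2) would apply. They are therefore exactly the patterns $\hat g$ where $g\in G$ has position set $I$ and contains $e$. Their number is \eqref{eqCount} minus the number of chosen words containing $\hat e$. This does not depend on $I$, as required.

If $q$ is large in terms of $n$, Lemma \ref{lemK} gives a set $D$. We put $C_Z=\{\hat x: x\in D\}$. Then (P2) holds for $Z$ by the definition of $G$. For (P1), let $x\in D$ and let $y\in C_Y$ be a chosen word other than $\hat x$. There are three cases.
\begin{itemize}
\item $Y=Z$. Two words of $D$ share no $s$-pattern, so $\hat x$ and $y$ agree in at most $|Z|+s-1$ positions.
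\item $Y\supsetneq Z$. An $s$-pattern common to $x$ and $y$ would be outside $G$. Again there are at most $|Z|+s-1$ agreements.
\item $Y\not\supseteq Z$. The words agree in at most $|Z|-1$ positions of $Z$. They agree in at most $s$ other positions, because $x$ contains no member of $F$.
\end{itemize}
In each case there are at most $\kappa-1$ agreements, and the step is complete.
\end{proof}

Treating first the patterns with the most special vertices is an idea from the ``cover down'' method of \cite{GKLO}. The words of weight exactly $d+\eps$ in our code form an MDS constant-weight code in the sense of \cite{Etz}.

\subsection{A binary case}

For a fixed alphabet the loss can be much larger than $|B(\eps,n-d+1)|$, and the right side of \eqref{eqOld} can be asymptotically correct. The proof below is a weighted sphere packing argument, with weights taken from a Krawtchouk polynomial.

\begin{proposition}\label{propBin}
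Let $\eps\ge1$ be a fixed odd integer and let $n=2^\mu-1\to\infty$. Then
\[
\Lambda_2(n,3,\eps)=(1+o(1))\,\frac{n^{\eps+1}}{(\eps+2)!}.
\]
\end{proposition}

\begin{proof}
Put $N=n+1$ and $w=\eps+3$, so that $w$ is even and $A_2(n,3)=2^{N-1}/N$. The upper bound follows from \eqref{eqOld}.

For the lower bound, take a heavy code and append to each word the bit that makes its weight odd. All weights now exceed $w$, and no two words have a common neighbour in $\FF_2^N$. For even $j$ let
\[
\varphi_j=(-1)^{j/2}\binom{N/2}{j/2}\Big/\binom Nj .
\]
Then $i\varphi_{i-1}+(N-i)\varphi_{i+1}=0$ for odd $i$, so $|\varphi_j|$ decreases for $j\le N/2$. Also $\varphi_{N-j}=\varphi_j$, since $4\mid N$. Give each vector of even weight $j\in[w,N-w]$ the mass $1-\varphi_j/\varphi_w$, and give all other vectors mass zero. The masses are non-negative, and they vanish at $j=w$ and $j=N-w$.

Let $O$ be the set of vectors of odd weight between $w$ and $N-w$. The neighbours of a vector of odd weight have total mass $N$ if the vector is in $O$, and zero otherwise. Summing over all such vectors shows that the total mass is $|O|$. Hence at most $|O|/N$ words lie in $O$.

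Every other word has weight $N-i$ for some odd $i<w$, and has $i$ neighbours of weight $N-i+1$. For each $i$ there are thus at most $\binom N{i-1}/i=\binom Ni/(N-i+1)$ such words. Since $|O|=2^{N-1}-2\sum_{i<w,\ i\text{ odd}}\binom Ni$, we get
\[
\Lambda_2(n,3,\eps)\ge\sum_{i<w,\ i\text{ odd}}\binom Ni\left(\frac2N-\frac1{N-i+1}\right)=(1+o(1))\,\frac{n^{\eps+1}}{(\eps+2)!}.\qedhere
\]
\end{proof}

\section{The limit of Bound $\A$}\label{secLimit}

Let $C$ be a systematic-embedding $(n,d)$ code. Let $1\le r\le t\le\min\{n-d,\log_q|C|\}$ and $2r<d$. The proof of Bound $\A$ in \cite{BGS} shortens $C$ to length $m=n-t$ and shows that
\begin{equation}\label{eqIdeal}
|C|\,|B(r,t)|\le q^t\bigl(A_q(m,d-2r)-\Lambda_q(m,d-2r,r)+1\bigr).
\end{equation}
Bound $\A$ is then obtained by replacing the loss with the left side of \eqref{eqOld}. So \eqref{eqIdeal} is the best that any improved estimate of the loss can give.

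We compare it with an elementary bound. Put $\kappa=m-d+2r+1$. Deleting $d-2r-1$ coordinates from any $(n,d)$ code $C$ leaves a code of length $t+\kappa$ and distance $2r+1$. Hence
\begin{equation}\label{eqHam}
|C|\,|B(r,t+\kappa)|\le q^{t+\kappa}.
\end{equation}

\begin{theorem}\label{thmLimit}
Let $r\ge1$, $d>2r$, $m\ge d-1$ and $q\ge q_0(m)$. For every $t\ge r$, the right side of \eqref{eqIdeal} equals
\[
q^t\bigl(q^\kappa-|B(r,\kappa)|+1\bigr).
\]
Every value $|C|\ge q^t$ allowed by \eqref{eqHam} is also allowed by \eqref{eqIdeal}.
\end{theorem}

\begin{proof}
Since $r\le m-(d-2r)$, the first claim follows from Theorem \ref{thmMain}. Counting the vectors supported in the first $t$ or in the last $\kappa$ coordinates gives
\[
|B(r,t+\kappa)|\ge|B(r,t)|+|B(r,\kappa)|-1.
\]
So \eqref{eqHam} and $|C|\ge q^t$ imply
\[
|C|\,|B(r,t)|\le q^{t+\kappa}-|C|\bigl(|B(r,\kappa)|-1\bigr)\le q^t\bigl(q^\kappa-|B(r,\kappa)|+1\bigr).\qedhere
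\]
\end{proof}

The threshold depends on $m$ only, so $t$ and $n$ may be much larger than $q$.

\subsection{Systematic case}

For a systematic code of dimension $k$ one takes $t=k$, and $m=n-k\ge d-1$ is the redundancy. This gives Bound $\B$ of \cite{BGS}, to which Theorem \ref{thmLimit} applies as well.

\begin{corollary}
Let $1\le r\le k$, $d>2r$, $n-k\ge d-1$ and $q\ge q_0(n-k)$. With the exact loss in place of its estimate, Bound $\B$ reads
\[
|B(r,k)|\le q^\kappa-|B(r,\kappa)|+1,\qquad \kappa=n-k-d+2r+1,
\]
and it excludes no parameters that are allowed by \eqref{eqHam}.
\end{corollary}

For example, take $r=1$ and an MDS code with $d\ge3$, so that $m=d-1$ and $\kappa=2$. The loss is $2q-1$, and we recover the classical inequality $k\le q-1$. The right side of \eqref{eqOld} would have allowed a loss of $mq-O(1)$, which for fixed $m$ and large $q$ would have given $n\le q+1$. The codes of Theorem \ref{thmMain} are what prevents the method from reaching that inequality.

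\section{Optimal codes far from systematic-embedding}\label{secSys}

We start from what is always true in the Plotkin range. The proof is the random projection argument of Gottlieb, Kontorovich and Mossel \cite{GKM}.

\begin{proposition}\label{propHalf}
Let $C$ be an $(n,d)$ code with $d\ge(1-1/q)n$, and let $k=\lfloor\log_q|C|\rfloor$. Then $\sigma(C)\ge\lfloor k/2\rfloor$.
\end{proposition}

\begin{proof}
We may assume that $j=\lfloor k/2\rfloor\ge1$. Choose $j$ coordinates and two words, all independently and uniformly. The words agree on these coordinates with probability at most $1/|C|+q^{-j}\le q^{-2j}+q^{-j}$. Suppose that $\sigma(C)<j$. Then every choice of coordinates gives a projection with at most $q^j-1$ values. By the Cauchy--Schwarz inequality the same probability is at least $1/(q^j-1)>q^{-j}+q^{-2j}$, a contradiction.
\end{proof}

To reach this value we use a linear structure over an auxiliary field $\FF_p$, where $p$ is a prime power that need not be related to $q$.

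\begin{definition}
A {\bf separating family} in $\FF_p^u$ consists of at most $q$ disjoint subsets, each of size at least $p^u/q$, with the following property. For every non-zero linear form $\lambda$ on $\FF_p^u$ there are members $R,R'$ and a scalar $a$ such that $\lambda=a$ on all of $R$ and $\lambda\ne a$ on all of $R'$.
\end{definition}

The next code is the orbit of a partition under a doubly transitive group, which is a classical source of equidistant codes. The separating family tells us which partition to take.

\begin{lemma}\label{lemOrbit}
Suppose that $\FF_p^u$ has a separating family. Let $\mu\ge u$ and $M=p^\mu\ge q$, with $q\nmid M+1$. Then there is an optimal $(n,d)$ code $C$ over $\FF_q$ with
\[
|C|=M,\qquad n=M(M-1),\qquad d>(1-1/q)n,\qquad \sigma(C)\le\mu/u.
\]
\end{lemma}

\begin{proof}
Let $V=\FF_M$ and let $\pi:V\to\FF_p^u$ be $\FF_p$-linear and onto. Write $M=qb+\rho$ with $b\ge1$ and $0\le\rho\le q-2$. For each member $R$ of the family, $\pi^{-1}(R)$ has at least $\lceil M/q\rceil$ elements. So we can split $V$ into $q$ classes of size $b$ or $b+1$ in such a way that each $\pi^{-1}(R)$ contains a class. Label the classes by the elements of $\FF_q$, and let $f(x)$ be the label of the class of $x$. For each $R$, fix a class inside $\pi^{-1}(R)$ and call its label the symbol of $R$. The words of $C$ are
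\[
c_x=\bigl(f(\alpha x+\beta)\bigr)_{\alpha\in V\setminus\{0\},\ \beta\in V},\qquad x\in V.
\]

For $x\ne y$, the pair $(\alpha x+\beta,\alpha y+\beta)$ runs once through the ordered pairs of distinct elements of $V$. Thus $c_x$ and $c_y$ agree in exactly
\[
P=\rho(b+1)b+(q-\rho)b(b-1)=b(M+\rho-q)<b(M-1)\le n/q
\]
positions. We set $d=n-P$.

Suppose that an $(n,d)$ code had $M+1$ words. In each coordinate the number of agreeing ordered pairs of distinct words is smallest when the symbols are used as evenly as possible, and it is then $P+2b$. Hence $(M+1)MP\ge n(P+2b)$. This simplifies to $P\ge b(M-1)$, which is false. So $C$ is optimal.

Finally, take $j$ coordinates $(\alpha_i,\beta_i)$ with $ju>\mu$. The affine map $x\mapsto(\pi(\alpha_ix+\beta_i))_{i\le j}$ from $V$ to $(\FF_p^u)^j$ is not onto. So there are linear forms $\lambda_i$, not all zero, and a scalar $\gamma$ with
\[
\sum_{i=1}^j\lambda_i\bigl(\pi(\alpha_ix+\beta_i)\bigr)=\gamma\qquad\text{for all }x\in V.
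\]
For each $i$ with $\lambda_i\ne0$, take $R_i,R_i',a_i$ from the definition and prescribe the symbol of $R_i$ at coordinate $i$. If $\sum a_i\ne\gamma$, no word has these symbols. If $\sum a_i=\gamma$, replace one $R_i$ by $R_i'$, and again no word has the prescribed symbols. In both cases the projection is not onto.
\end{proof}

\begin{theorem}\label{thmSys}
There are optimal codes $C$ over $\FF_q$, with $d>(1-1/q)n$, of each of the following kinds.
\begin{enumerate}
\item[(a)] For $q\ge5$, codes of arbitrarily large size with $\sigma(C)\le\theta_q\log_q|C|$. Here $\theta_q=\frac{\log q}{2\log p}$, where $p$ is the largest prime power not exceeding $q-2$. We have $\theta_q<1$, and $\theta_q\to1/2$ as $q\to\infty$.
\item[(b)] For $k\ge2$ and $q\ge2^{2k+3}$, a code with $\lfloor\log_q|C|\rfloor=k$ and $\sigma(C)=\lfloor k/2\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $2\le p<q$, then $q$ cannot divide both $p^\mu+1$ and $p^{\mu+1}+1$, because it would divide $p-1$. So the condition $q\nmid M+1$ holds for one of any two consecutive exponents.

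(a) Take the $p+1$ lines through the origin of $\FF_p^2$, each with the origin removed. They have size $p-1\ge p^2/q$, since $q\ge p+2$. A non-zero linear form vanishes on one of them and has no zero on the others. So they form a separating family, and Lemma \ref{lemOrbit} gives $\sigma(C)\le\mu/2=\theta_q\log_q|C|$ for infinitely many $\mu$. Considering powers of two shows that $p>(q-2)/2$. This gives the limit, and also $p^2>q$ for $q\ge8$. For $q=5,7$ we have $p=3,5$.

(b) Let $s=\lfloor\log_2q\rfloor-1\ge2k+2$. In $\FF_2^s\times\FF_2^s$ take the sets
\[
R_0=\{0\}\times\FF_2^s,\qquad R_{x,a}=\{(x,y):\langle x,y\rangle=a\}\quad(x\ne0,\ a\in\FF_2).
\]
These are $2^{s+1}-1<q$ disjoint sets, each of size at least $2^{s-1}\ge2^{2s}/q$. Consider a non-zero form $\lambda(x,y)=\langle\xi,x\rangle+\langle\eta,y\rangle$. If $\eta\ne0$, it takes different constant values on $R_{\eta,0}$ and $R_{\eta,1}$. If $\eta=0$, it takes different constant values on $R_0$ and $R_{x,0}$, for any $x$ with $\langle\xi,x\rangle=1$. So the family is separating.

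Choose $\mu$ with $q^k\le2^\mu<4q^k$ and $q\nmid2^\mu+1$. Then $\lfloor\log_q2^\mu\rfloor=k$ and
\[
2s\le\mu<k(s+2)+2\le(k+1)s.
\]
Lemma \ref{lemOrbit} gives $\sigma(C)\le\mu/(2s)<(k+1)/2$. Proposition \ref{propHalf} gives the matching lower bound.
\end{proof}

\section{Comparisons with other bounds, remarks and conclusion}

Table \ref{tabLoss} compares the true loss with the two sides of \eqref{eqOld}. The estimate of \cite{BGS} is too small by a factor of order $q^{d-1}$ for large $q$, and of order $n^3$ in the binary case of Proposition \ref{propBin}.

For $d\ge2$ and large $q$, the codes of Theorem \ref{thmMain} are not contained in any MDS code of length $n$ and distance $d$. Indeed, such a code has exactly $q^\eps$ words that vanish on any given $\kappa-\eps$ positions, and at most $q^{\eps-1}$ that vanish on any larger set. It therefore has $\binom n{\kappa-\eps}q^\eps+O(q^{\eps-1})$ words of weight below $d+\eps$. Our codes lose only $\binom\kappa{\kappa-\eps}q^\eps+O(q^{\eps-1})$ words.

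Some condition on $q$ is needed in Theorem \ref{thmMain}, even when $A_q(n,d)=q^\kappa$. Equality in \eqref{eqMain} forces every heavy pattern to occur. The words vanishing on $\kappa-\eps-1$ given positions then form an MDS code of length $d+\eps$ and distance $d$ over $q-1$ symbols. For $(q,n,d,\eps)=(7,4,3,1)$ this would be a pair of orthogonal Latin squares of order six, which does not exist. We have not computed $q_0(n)$, and we make no claim that Theorem \ref{thmLimit} covers the range $q\le29$ tested in \cite{BGS}. Finding a reasonable value of $q_0(n)$ remains open, as does the case of even $\eps$ in Proposition \ref{propBin}.

Theorem \ref{thmSys}(a) does apply to small fields, and Table \ref{tabTheta} lists some values of $\theta_q$. These codes do not contradict Bound $\A$, whose hypothesis asks for only one systematic-embedding optimal code with the given parameters. They show that optimality alone guarantees a systematic subcode of no more than half the dimension when $q$ is large. In the Plotkin range it guarantees exactly that much, up to rounding.

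\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ccc}
\hline
 & Lower bound of \cite{BGS} & True loss & Deleting light words\\
\hline
$n$ fixed, $q\to\infty$ & $\binom n\eps\binom n{d-1}^{-1}q^{\eps-d+1}$ & $\binom{n-d+1}{\eps}q^\eps$ & $\binom n{d+\eps-1}q^\eps$\\
Proposition \ref{propBin} & $2n^{\eps-2}/\eps!$ & $n^{\eps+1}/(\eps+2)!$ & $n^{\eps+1}/(\eps+2)!$\\
\hline
\end{tabular}
\caption{Leading terms of the loss and of the estimates in \eqref{eqOld}.}
\label{tabLoss}
\end{table}

\begin{table}[h]
\centering
\begin{tabular}{l|cccccccccc}
\hline
$q$ & 5 & 7 & 8 & 9 & 11 & 13 & 16 & 19 & 25 & 29\\
\hline
$p$ & 3 & 5 & 5 & 7 & 9 & 11 & 13 & 17 & 23 & 27\\
$\theta_q$ & 0.733 & 0.605 & 0.647 & 0.565 & 0.546 & 0.535 & 0.541 & 0.520 & 0.514 & 0.511\\
\hline
\end{tabular}
\caption{The constant of Theorem \ref{thmSys}(a), rounded up.}
\label{tabTheta}
\end{table}

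\end{document}
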